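# Sharp convergence rates for relaxed stochastic control problems with linear-quadratic units

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a discounted stochastic control problem whose almost sure balance constraints are imposed only conditionally on the current noise and on a recursive information process. The units have time-invariant linear dynamics, quadratic costs and no individual bounds. They are coupled through an arbitrary convex dispatch cost. The noise is independent in time and arbitrarily correlated across units. For storages and an effective horizon $T$, we build an information process with $(1+o(1))\pi^{-2}\ln T\ln(1/\varepsilon)$ coordinates per constraint whose relaxation has relative error at most $\varepsilon$, whatever the number and the coefficients of the units. For a quadratic dispatch the process is affine, and its dimension is worst-case optimal among affine processes, leading constant included. For compact nondegenerate families of linear units, a hyperbolic capacity gives the optimal affine dimension, and also the optimal entropy among all information processes. We end with an error bound, for storages, on the policy used in Dual Approximate Dynamic Programming.

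## 1 Introduction

Large stochastic control problems often consist of many small units tied by a few constraints. A typical form is

$$\min_{U,S}\ \sum_{i=1}^N J_i(U^i)+\Phi(S)\qquad\text{s.t.}\quad \Theta(U_t)=S_t\ \text{ a.s. for all } t,\tag{1}$$

where $\Theta$ adds up the productions at each of $m$ nodes and $\Phi$ is the cost of dispatching them. Dualizing the constraint separates the units. However, the multiplier depends on the whole past of the noise, so the subproblems remain out of reach of Dynamic Programming.

Dual Approximate Dynamic Programming (DADP) restricts the multiplier to be a function of the current noise and of a recursively updated *information process* [1, 2, 5]. This amounts to replacing the constraint by its conditional expectation. Leclère [12] studies the epiconvergence of such relaxations when the conditioning $\sigma$-algebras converge, in Kudo's sense, to the full information. The method is only useful when the information stays small. We therefore ask how small it can be at a given accuracy, and how to choose it.

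Some answers are known. Strugarek [16] found exact price dynamics for quadratic reservoirs whose cost coefficients are proportional, and this example motivated DADP [1]. With independent local noises, deterministic prices become optimal as $N$ grows [15]. With shared signals, Brown and Zhang [4] obtain asymptotic optimality from multipliers indexed by the history. We know of no published rate in terms of the size of the information process, even for quadratic reservoirs without proportionality. The quality of the admissible policy derived from DADP is described in [5] as difficult to assess.

We answer these questions for discounted problems with time-invariant linear-quadratic units. The dispatch cost may be nonsmooth and may contain hard constraints, so Problem (1) is in general not solved by a Riccati equation. Bounds on individual stocks or controls are not covered. Write $\varepsilon$ for the relative error, $\beta$ for the discount factor and $T=1/(1-\beta)$.

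- For storages, dimension $(1+o(1))\,m\pi^{-2}\ln T\ln(1/\varepsilon)$ suffices as $T\to\infty$ and $\varepsilon\to0$, uniformly in all other data. Affine processes cannot do better (Theorem 7).
- For a compact nondegenerate family of linear units, the least worst-case entropy of an information process is asymptotic to $m\ln^2(1/\varepsilon)/(8\ln(1/\tau))$. Here $\tau$ is a capacity of the set of closed-loop poles of the *uncoupled* units (Theorem 9).
- For storages, the usual DADP policy has relative error at most $\varepsilon$ with dimension $O(m\ln T\ln(T/\varepsilon))$ (Theorem 10).

The main idea is to perturb the cost of each unit slightly, leaving its feasible set unchanged, so that all units respond with the same few poles. The fleet then aggregates exactly, and the price of the aggregate problem is optimal for (1) up to second order in the perturbation.

The approximation tools are classical. Blaschke products and capacities govern the widths and entropies of classes of analytic functions [9, 18]. Zolotarev's rational functions govern singular value decay in model reduction [3, 13]. Section 5 uses a passivity argument in the manner of [7].

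Section 2 states the problem. Section 3 proves the aggregation theorem and a converse bound. Section 4 derives the sharp rates, and Section 5 treats the DADP policy.

## 2 Problem statement

Fix $\beta\in[2/3,1)$, and set $\rho=\sqrt\beta$ and $T=1/(1-\beta)\ge3$. Note that $1/(2T)\le1-\rho\le1/T$. The noises $W_t=(W^0_t,\dots,W^N_t)$, $t\ge0$, are independent random vectors, and $\mathcal F_t=\sigma(W_0,\dots,W_t)$. In any dimension, $\mathcal H$ denotes the Hilbert space of adapted processes with norm $\|U\|^2=\sum_t\beta^t\,\mathbb E|U_t|^2$. We assume $W^i\in\mathcal H$ for $i\ge1$.

Unit $i$ has a scalar control $U^i\in\mathcal H$, with dynamics and cost

$$X^i_0=W^i_0,\qquad X^i_{t+1}=A_iX^i_t+b_iU^i_t+W^i_{t+1},$$

$$J_i(U^i)=\frac{r_i}2\,\mathbb E\sum_t\beta^t\big((X^i_t)^\top Q_iX^i_t+(U^i_t)^2\big).$$

Here $r_i>0$, $Q_i\succeq0$, and $\rho A_i$ has spectral radius less than one. We call $(A_i,b_i,Q_i)$ the *type* of the unit. A *storage* has scalar type $(a,-1,q)$, with $a\in[0,1]$ and $q\ge0$.

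The units are partitioned into nonempty nodes $I_1,\dots,I_m$, and $\Theta(u)=(\sum_{i\in I_\nu}u^i)_{\nu\le m}$. The dispatch cost is

$$\Phi(S)=\mathbb E\sum_t\beta^t\ell_t(S_t,W_t),$$

where $\ell_t$ is a normal convex integrand with values in $[0,+\infty]$. We assume that $\Phi$ is finite at some $S^\circ\in\mathcal H$ such that $S^\circ_t$ is a function of $W_t$. For instance, $\ell_t$ can describe a demand to be met exactly, thermal plants with capacities, or a network with line limits. The dispatch is *quadratic* if the relation $\lambda\in\partial\ell_t(S,w)$ is affine in $(S,w,\lambda)$.

We write $\mathrm{val}$ for the value of (1), and $J(U)=\sum_iJ_i(U^i)+\Phi(\Theta(U))$ for the cost of an admissible control.

An *information process* is a sequence $Y_{t+1}=\varphi_t(Y_t,W_t)$, with $Y_0$ deterministic and $\varphi_t$ Borel. It is *affine* if every $\varphi_t$ is affine. The relaxed problem is

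$$\mathrm{val}(Y)=\inf_{U,S\in\mathcal H}\Big\{\sum_iJ_i(U^i)+\Phi(S)\ :\ \mathbb E\big(\Theta(U_t)-S_t\mid Y_t,W_t\big)=0\ \ \forall t\Big\}.\tag{2}$$

We say that $Y$ is *$\varepsilon$-accurate* if $\mathrm{val}-\mathrm{val}(Y)\le\varepsilon\,\mathrm{val}$.

Dimension alone does not measure a Borel process, since one real number can encode a whole state. We therefore also use the entropy $\mathrm{ent}(Y)=(1-\beta)\sum_t\beta^tH(Y_{t+1})$, where $H$ is Shannon's entropy in nats. A process with $n$ values has entropy at most $\ln n$.

Given a class of types, consider all problems built from it, with any $N$, weights $r_i$ and noise. We define two worst-case quantities:

- $\dim^*(\varepsilon)$ is the least $k$ such that every such problem with quadratic dispatch has an $\varepsilon$-accurate affine process of dimension at most $k$;
- $\mathrm{ent}^*(\varepsilon)$ is the infimum of the $h$ such that every such problem, with any dispatch, has an $\varepsilon$-accurate process of entropy at most $h$.

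## 3 Approximation results

Let $\mathfrak h$ be the space of real power series $f=\sum_jf_jz^j$ with norm $\|f\|^2=\sum_j\beta^jf_j^2$. Set $Df=(f-f(0))/z$, so that $\rho D$ is a contraction.

A *filter* is a real power series analytic near the disc $|z|\le\rho$. It acts on $\mathfrak h$ by multiplication, and on $\mathcal H$ with $z$ the unit delay. By Parseval's identity, both operator norms are at most $\max_{|z|\le\rho}|f|$. The adjoint on $\mathcal H$ is

$$(f^*\lambda)_t=\sum_{j\ge0}\beta^jf_j\,\mathbb E(\lambda_{t+j}\mid\mathcal F_t).\tag{3}$$

### 3.1 Preliminaries

Consider one unit and drop its index. The Riccati equation

$$P=rQ+\beta A^\top PA-sK^\top K,\qquad s=r+\beta b^\top Pb,\qquad K=-\beta s^{-1}b^\top PA,$$

has a unique solution $P\succeq0$, which is continuous in the data. With $M=A+bK$, the matrix $\rho M$ has spectral radius less than one [11]. Set

$$g=s^{-1/2},\qquad F(z)=K(I-zM)^{-1},\qquad G(z)=g\,(1+zF(z)b).$$

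Then $1/G=g^{-1}(1-zK(I-zA)^{-1}b)$ is also a filter.

Let $\bar U^i$ minimize $J_i$. Set $\bar J=\sum_iJ_i(\bar U^i)$, $\bar S=\Theta(\bar U)$ and $\mathring W^i=W^i-\mathbb EW^i$. Bold letters denote sums by node, as in $\mathbf Gv=\Theta((G_iv^i)_i)$. The dual function is

$$d(\lambda)=\inf_{U,S}\ \sum_iJ_i(U^i)+\Phi(S)+\langle\lambda,\Theta(U)-S\rangle .$$

If each $\lambda_t$ is a function of $(Y_t,W_t)$, then $d(\lambda)\le\mathrm{val}(Y)\le\mathrm{val}$.

**Lemma 1.** *We have $\bar U^i=\mathbb E\bar U^i+F_i\mathring W^i$ and $2\bar J\ge\sum_i\|P_i^{1/2}\mathring W^i\|^2$, with equality for centered noise. Every control can be written $U^i=\bar U^i+G_iv^i$, and then*

$$J_i(U^i)=J_i(\bar U^i)+\tfrac12\|v^i\|^2 .$$

*If moreover $\lambda\in\partial\Phi(\Theta(U))$, then*

$$J(U)-d(\lambda)=\tfrac12\|v+\mathbf G^*\lambda\|^2.\tag{4}$$

*Proof.* The cost of a unit is the cost of its mean trajectory plus that of its centered trajectory. The Riccati equation gives

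$$r\,x^\top Qx+ru^2+\beta(Ax+bu)^\top P(Ax+bu)=x^\top Px+s(u-Kx)^2.$$

For centered noise, summing over time yields $2J_i=\|P^{1/2}\mathring W\|^2+s\|U-KX\|^2$. This proves the claims on $\bar U$ and $\bar J$. With zero noise, it shows that the quadratic part of $J_i$ is $\frac12\|G^{-1}U\|^2$, which gives the formula for $J_i(U^i)$.

Finally, with $S=\bar S+\mathbf Gv$ and $\lambda\in\partial\Phi(S)$,

$$d(\lambda)=\bar J+\langle\lambda,\bar S\rangle-\tfrac12\|\mathbf G^*\lambda\|^2+\Phi(S)-\langle\lambda,S\rangle.$$

Subtracting this from $J(U)=\bar J+\frac12\|v\|^2+\Phi(S)$ gives (4). ∎

### 3.2 Aggregation in the general case

Let $\mathcal K\subset\mathfrak h$ be a $D$-invariant subspace of finite dimension $k$. Its elements are rational filters. We say that $\mathcal K$ *approximates unit $i$ within $\delta$* if there is a row $\tilde F_i$, with entries in $\mathcal K$, such that $E_i=(F_i-\tilde F_i)/G_i$ satisfies

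$$\max_{|z|\le\rho}|g_iE_i(z)b_i|\le\delta,\qquad\|E_ix\|^2\le\delta^2\,x^\top P_ix\quad\forall x.\tag{5}$$

In this subsection we assume (5) for every unit, with $0<\delta\le1/10$. Set

$$\tilde G_i=g_i(1+z\tilde F_ib_i)=G_i(1-h_i),\qquad h_i=zg_iE_ib_i .$$

Since $|h_i|\le\delta$ on the disc, $\tilde G_i$ is invertible. Hence $\tilde{\mathbf G}$ has the right inverse

$$(\tilde{\mathbf G}^\dagger S)^i=\frac{g_i^2}{\sum_{j\in I_\nu}g_j^2}\,\tilde G_i^{-1}S^\nu,\qquad i\in I_\nu .$$

We define $\mathbf G^\dagger$ in the same way.

The *reduced problem* is to minimize $\frac12\|\tilde v\|^2+\Phi(S)$ over $\tilde v\in\mathcal H$, for the following linear system with state $Y_t\in\mathcal K^m$ and $Y_0=0$:

$$\begin{aligned}Y_t^+&=Y_t+\Theta\big((\tilde F_i\mathring W^i_t)_i\big),\\ S_t&=\mathbb E\bar S_t+Y^+_t(0)+\Theta\big((g_i\tilde v^i_t)_i\big),\\ Y_{t+1}&=DY_t^++\Theta\big((g_i\tilde F_ib_i\tilde v^i_t)_i\big).\end{aligned}\tag{6}$$

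Here $Y_t^+(0)$ is the constant coefficient. Solving the recursion gives $S=\mathbb E\bar S+\tilde{\mathbf F}\mathring W+\tilde{\mathbf G}\tilde v$. The state is a compressed forecast of the production at each node. It has dimension $mk$, whatever $N$.

**Lemma 2.** *Started from any state $y$ at any time $t$, the reduced problem has a unique solution. It is characterized by the system*

$$\text{(6)},\qquad\tilde v=-\tilde{\mathbf G}^*\lambda,\qquad\lambda_u\in\partial\ell_u(S_u,W_u)\ \text{ a.s. for all }u\ge t.\tag{7}$$

*There are Borel feedbacks, independent of $(t,y)$, that give $(\tilde v_u,S_u,\lambda_u)$ as functions of $(Y_u,W_u)$. They are affine if the dispatch is quadratic. If $\|\tilde{\mathbf G}\|,\|\tilde{\mathbf G}^\dagger\|\le\gamma$, then $\tilde v$, $S$ and $\lambda$ are $2\gamma^2$-Lipschitz in $y$, for the norm discounted from time $t$.*

*Proof.* We work with processes adapted to $W_t,W_{t+1},\dots$ The criterion is strongly convex and lower semicontinuous. It is proper because $\tilde{\mathbf G}$ is onto. Its unique minimizer satisfies

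$$\langle\tilde v,\xi\rangle+\Phi(S+\tilde{\mathbf G}\xi)-\Phi(S)\ge0\qquad\forall\xi.$$

Set $\lambda=-(\tilde{\mathbf G}^\dagger)^*\tilde v$. Taking $\xi=\tilde{\mathbf G}^\dagger(S'-S)$ gives $\lambda\in\partial\Phi(S)$, which is equivalent to the pointwise inclusions [14, Th. 14.60]. Taking $\xi=\pm(I-\tilde{\mathbf G}^\dagger\tilde{\mathbf G})\xi'$ gives $\tilde v=-\tilde{\mathbf G}^*\lambda$.

Consider solutions of (7) from two states $y$ and $y'$. The initial state adds its sequence of coefficients to $S$. Thus $S-S'=(y-y')+\tilde{\mathbf G}(\tilde v-\tilde v')$, and monotonicity of $\partial\Phi$ gives

$$\|\tilde v-\tilde v'\|^2\le\langle\lambda-\lambda',y-y'\rangle\le\gamma\|\tilde v-\tilde v'\|\,\|y-y'\|.$$

This proves uniqueness for (7). Since $\gamma\ge1$, it also gives the Lipschitz bounds.

The time-$t$ terms of the solution depend continuously on $y$ as elements of $L^2(\sigma(W_t))$. Hence they have versions that are Borel in $(y,W_t)$. By (3) and Fubini's theorem, for almost every value of $W_t$ the later terms solve (7) from $(t+1,Y_{t+1})$. Uniqueness and induction give the feedback representation.

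For a quadratic dispatch, condition also on $W_t=w$. System (7) is then jointly affine in $(y,w)$ and in the unknowns, and it has at most one solution. That solution is therefore affine in $(y,w)$. ∎

The optimal state of the reduced problem is thus an information process. Our main tool says that it is accurate for the original problem.

**Theorem 3.** *Assume that $\mathcal K$ approximates every unit within $\delta\le1/10$. Let $(Y,\tilde v,S,\lambda)$ solve the reduced problem, and set $U^i=\mathbb E\bar U^i+\tilde F_i\mathring W^i+\tilde G_i\tilde v^i$. Then $\Theta(U)=S$ almost surely, and*

$$J(U)-\mathrm{val}(Y)\le J(U)-d(\lambda)\le10\,\delta^2\,\mathrm{val}.$$

*Proof.* The equality $\Theta(U)=S$ follows from (6). We have $U^i=\bar U^i+G_iv^i$ with

$$v^i=(1-h_i)\tilde v^i-E_i\mathring W^i.$$

Let $p=-\mathbf G^*\lambda$, and let $h$ and $E$ act unit by unit. System (7) gives $\tilde v=(I-h^*)p$, so that

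$$v-p=-h^*p-h\tilde v-E\mathring W.$$

The $\mathring W_t$ are centered and independent in time. Hence (5) and Lemma 1 give $\|E\mathring W\|^2\le2\delta^2\bar J$. Therefore

$$\|v-p\|\le2.1\,\delta\|p\|+\delta\sqrt{2\bar J}.$$

Now use $\|p\|\le\|v\|+\|v-p\|$ and $\|v\|^2+2\bar J\le2J(U)$. By the Cauchy–Schwarz inequality,

$$0.79\,\|v-p\|\le\delta\sqrt{5.41}\,\sqrt{2J(U)}.$$

By (4), it follows that $J(U)-d(\lambda)\le9\delta^2J(U)$. As $d(\lambda)\le\mathrm{val}$, we get $J(U)\le\mathrm{val}/0.91$, and the bound follows. Finally, $d(\lambda)\le\mathrm{val}(Y)$ by Lemma 2. ∎

The process $Y$ can be made discrete.

**Proposition 4.** *In Theorem 3, assume that $\kappa^{-1}\le|G_i|/g_i\le\kappa$ on the disc for all $i$. Let $\phi_1,\dots,\phi_k$ be an orthonormal basis of $\mathcal K$. For each $j$, let $L_j$ be a contraction of $\mathfrak h$ commuting with $D$, and let $w_j\ge\delta$. Assume that, for all $f$, $i$ and $x$,*

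$$|\langle f,\phi_j\rangle|\le\|L_jf\|,\qquad\|L_j\tilde F_ix\|\le w_jg_i|P_i^{1/2}x|,\qquad\|L_j\tilde F_ib_i\|\le w_j.$$

*Then there is a $15\delta^2$-accurate information process $\hat Y$ with*

$$\mathrm{ent}(\hat Y)\le m\sum_{j=1}^k\ln\frac{w_j}\delta+Cmk\ln(\kappa Tmk),$$

*where $C$ is an absolute constant.*

*Proof.* We may assume $\mathrm{val}>0$. Changing the unit of measurement at each node, we may also assume $\sum_{i\in I_\nu}g_i^2=1$. Then $\mathbf G$, $\tilde{\mathbf G}$ and their right inverses have norms at most $2\kappa$.

Run the feedbacks of Lemma 2, rounding each coordinate of the new state to the nearest multiple of $\Delta$. This defines $\hat Y$ and $(\hat v,\hat S,\hat\lambda)$. Compare the run that rounds up to time $t$ with the run that rounds up to time $t-1$. By Lemma 2, their triples differ by at most $C\kappa^2\rho^t\Delta\sqrt{mk}$. Summing over $t$ gives

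$$\|(\hat v,\hat S,\hat\lambda)-(\tilde v,S,\lambda)\|\le C\kappa^2T\Delta\sqrt{mk}.$$

We have $\hat\lambda\in\partial\Phi(\hat S)$, and $v'=v+\mathbf G^\dagger(\hat S-S)$ satisfies $\bar S+\mathbf Gv'=\hat S$. Choose $\Delta=\delta\sqrt{\mathrm{val}}/(C'\kappa^3T\sqrt{mk})$ with $C'$ a large absolute constant. Then

$$\|v'+\mathbf G^*\hat\lambda\|\le(\sqrt{20}+1)\,\delta\sqrt{\mathrm{val}},$$

and (4) gives the accuracy. Moreover $\|\tilde v\|\le1.1(\|v\|+\|v-p\|)$, so $\|\hat v\|\le3\sqrt{\mathrm{val}}$.

Apply $L_j$ to the rounded recursion (6). Since $\rho D$ is a contraction, the Cauchy–Schwarz inequality over units and over time gives, for $t\ge1$,

$$\rho^t\big(\mathbb E\|L_j\hat Y^\nu_t\|^2\big)^{1/2}\le w_j\sqrt t\,\big(\sqrt{2\bar J}+\|\hat v\|\big)+T\Delta\sqrt{mk}\le Cw_j\sqrt{t\,\mathrm{val}}.$$

An integer-valued variable with second moment $\sigma^2$ has entropy at most $\frac12\ln(2\pi e(\sigma^2+\frac1{12}))$ [6]. So the $j$-th coordinate of $\hat Y^\nu_t$ has entropy at most

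$$\ln(w_j/\delta)+C\ln(\kappa Tmk)+\tfrac12\ln t+\tfrac t2\ln(1/\beta).$$

Sum over $j$ and $\nu$, and average with the weights $(1-\beta)\beta^{t-1}$, under which $t$ has mean $T$. ∎

### 3.3 A converse bound

Call a problem *Gaussian* if $\ell_t(S,w)=|S|^2/(2c_0)$ for some $c_0>0$, and the $W_t=(W^1_t,\dots,W^N_t)$ are i.i.d. centered Gaussian vectors. With the filters acting on $\mathfrak h$, define

$$\mathbf H=c_0I+\mathbf G\mathbf G^*\ \text{ on }\mathfrak h^m,\qquad Ox=\mathbf H^{-1/2}\,\Theta\big((F_ix^i)_i\big),\qquad P=\mathrm{diag}(P_i).$$

Let $\sigma_1^2\ge\sigma_2^2\ge\cdots$ be the eigenvalues of the covariance of $OW_0$.

**Proposition 5.** *A Gaussian problem has $\mathrm{val}=\frac T2\,\mathbb E(W_0^\top PW_0+\|OW_0\|^2)$. Every affine process of dimension $k$ satisfies*

$$\mathrm{val}-\mathrm{val}(Y)\ge\frac T2\sum_{j>k+m}\sigma_j^2.\tag{8}$$

*Every information process satisfies, for each integer $n\ge1$,*

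$$\mathrm{val}-\mathrm{val}(Y)\ge\frac{Tn}2\Big(\prod_{j=m+1}^{m+n}\sigma_j^2\Big)^{1/n}e^{-2\,\mathrm{ent}(Y)/n}.\tag{9}$$

*Proof.* Use the letter $\mathbf H$ also for $c_0I+\mathbf G\mathbf G^*$ on $\mathcal H$. Then

$$d(\lambda)=\bar J+\langle\lambda,\bar S\rangle-\tfrac12\langle\lambda,\mathbf H\lambda\rangle.$$

Let $\lambda$ maximize $d$ over the closed subspace of processes whose $t$-th term is a function of $(Y_t,W_t)$. The minimizer $(v,S)=(-\mathbf G^*\lambda,c_0\lambda)$ of the Lagrangian has residual $\bar S-\mathbf H\lambda$. This residual is orthogonal to the subspace, so the minimizer is admissible for (2), and $\mathrm{val}(Y)=d(\lambda)$. In the same way $\mathrm{val}=d(\lambda^\star)$ with $\lambda^\star=\mathbf H^{-1}\bar S$. Hence

$$\mathrm{val}-\mathrm{val}(Y)=\tfrac12\langle\lambda-\lambda^\star,\mathbf H(\lambda-\lambda^\star)\rangle .$$

With $\mathcal F_{-1}$ trivial, define the innovations of a process $\xi\in\mathcal H$ by

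$$\xi^{(t)}=\sum_{j\ge0}z^j\big(\mathbb E(\xi_{t+j}\mid\mathcal F_t)-\mathbb E(\xi_{t+j}\mid\mathcal F_{t-1})\big).$$

We have $\|\xi\|^2=\|\mathbb E\xi\|^2+\sum_t\beta^t\,\mathbb E\|\xi^{(t)}\|^2$. Taking innovations commutes with filters and, by (3), with their adjoints. Since $\bar S^{(t)}=\mathbf H^{1/2}OW_t$, we obtain the formula for $\mathrm{val}$, and

$$\mathrm{val}-\mathrm{val}(Y)\ge\tfrac12\sum_t\beta^t\,\mathbb E\|\mathbf H^{1/2}\lambda^{(t)}-OW_t\|^2 .$$

For $j\ge1$, $\mathbb E(\lambda_{t+j}\mid\mathcal F_t)$ is a function of $Y_{t+1}$. So all nonconstant coefficients of $\lambda^{(t)}$ are measurable with respect to $\mathcal G_t=\mathcal F_{t-1}\vee\sigma(Y_{t+1})$. Let $\Pi$ be the orthogonal projection whose kernel is the image of the constant series under $\mathbf H^{1/2}$. This kernel has dimension $m$, and

$$\mathrm{val}-\mathrm{val}(Y)\ge\tfrac12\sum_t\beta^t\,\mathbb E\|\Pi OW_t-\mathbb E(\Pi OW_t\mid\mathcal G_t)\|^2 .$$

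The $j$-th covariance eigenvalue of $\Pi OW_t$ is at least $\sigma^2_{j+m}$.

If $Y$ is affine, the conditional expectation is a linear function of $W_t$ of rank at most $k$. The Eckart–Young theorem then gives (8).

In general, the mutual information between $W_t$ and $\mathcal G_t$ is at most $H(Y_{t+1})$. Shannon's lower bound [6] states that an $n$-dimensional Gaussian vector with covariance $\Sigma$, estimated from mutual information $I$, has mean square error at least $n(\det\Sigma)^{1/n}e^{-2I/n}$. Apply it to the first $n$ principal components of $\Pi OW_t$. Jensen's inequality in $t$ gives (9). ∎

## 4 Sharp rates

We now construct spaces $\mathcal K$, and Gaussian problems showing that they cannot be improved.

### 4.1 A technical lemma

A Blaschke product of degree $l$ is a function $B(\zeta)=\prod_{j\le l}(\zeta-\mu_j)/(1-\bar\mu_j\zeta)$ with $|\mu_j|<1$. It is *real* if its zeros are symmetric under conjugation. We write $B_\rho(z)=B(z/\rho)$. For $|\mu|<1$, the series $u_\mu=\sqrt{1-|\mu|^2}/(1-\mu z/\rho)$ is a unit vector of the complexification of $\mathfrak h$.

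**Lemma 6.**

1. *For real $B$, the space $\mathcal K_B=\mathfrak h\ominus B_\rho\mathfrak h$ has dimension $l$, is $D$-invariant and contains $DB_\rho$. We have $B(\rho D)F=FB(\rho M)$, and the orthogonal projection of $F$ on $\mathcal K_B$ is $F-B_\rho FB(\rho M)$.*
2. *If the zeros of $B$ are distinct, the distance from $u_\mu$ to the span of the $u_{\mu_j}$ is $|B(\mu)|$.*

*Proof.* The substitution $z=\rho\zeta$ identifies $\mathfrak h$ with the Hardy space, where the dimension and distance formulas are classical [10]. Multiplication by $B_\rho$ is an isometry with adjoint $B(\rho D)$. Hence $\mathcal K_B=\ker B(\rho D)$, and the projection on it is $I-B_\rho B(\rho D)$. It remains to note that $DF=FM$ and $B(\rho D)DB_\rho=D1=0$. ∎

### 4.2 Storages

For a storage, write $\alpha=M$. The formulas of Section 3.1 give $K=\beta Pa/s$ and

$$0\le\alpha=a-K\le a,\qquad P\ge sK,\qquad F=\frac K{1-\alpha z},\qquad G=g\,\frac{1-az}{1-\alpha z}.\tag{10}$$

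The function $g/G$ is a convex combination of $1$ and $1/(1-az)$. Also $|zF|\le1$ on the disc, since $K\le1-\alpha$. Hence, on the disc,

$$\mathrm{Re}\,(g/G)\ge\tfrac12,\qquad|g/G|\le2T,\qquad|G/g|\le2.\tag{11}$$

In this subsection $c$ and $C$ are positive absolute constants.

**Theorem 7.** *Consider the class of all storages.*

1. *Let $0<\varepsilon\le1/10$. There is a space $\mathcal K$, depending only on $T$ and $\varepsilon$, of dimension at most*
$$\big\lceil\pi^{-2}\ln(16T)\ln(40/\varepsilon)\big\rceil+\lceil\log_2(2T)\rceil,$$
*for which Theorem 3 gives $J(U)-d(\lambda)\le\varepsilon\,\mathrm{val}$ for every fleet, noise and dispatch. In particular, $Y$ is $\varepsilon$-accurate.*
2. *For every integer $k\ge0$, there is a Gaussian problem with all $a_i=1$ in which every affine process of dimension at most $mk$ satisfies*
$$\mathrm{val}-\mathrm{val}(Y)\ge\frac{c}{1+k/\ln T}\,e^{-\pi^2k/\ln T}\,\mathrm{val}>0.$$

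*Consequently, as $T\to\infty$ and $\varepsilon\to0$ in any manner,*

$$\dim^*(\varepsilon)\sim\frac m{\pi^2}\,\ln T\,\ln\frac1\varepsilon .$$

*Proof of 1.* We use Zolotarev's bound [3, Section 3]: for $0<x_0<1$ and $l\ge1$, there are $x_1,\dots,x_l\in[x_0,1]$ such that

$$\max_{x\in[x_0,1]}\prod_{j=1}^l\Big|\frac{x-x_j}{x+x_j}\Big|^2\le4e^{-\pi^2l/\ln(4/x_0)}.$$

Substitute $x=(1-\mu)/(1+\mu)$, with $x_0=(1-\rho)/(1+\rho)\ge1/(4T)$. For $l=\lceil\pi^{-2}\ln(16T)\ln(40/\varepsilon)\rceil$, this gives a real Blaschke product of degree $l$ with

$$|B|\le\delta:=\sqrt{\varepsilon/10}\quad\text{on }[0,\rho].$$

Define

$$\mathcal K=\mathcal K_B+B_\rho\,\mathrm{span}\Big\{\frac1{1-\alpha'z}\ :\ \alpha'=1-2^{-j},\ 0\le j<\log_2(2T)\Big\}.$$

This space is $D$-invariant, because $D(B_\rho f)=B_\rho Df+f(0)DB_\rho$. We check (5) for an arbitrary storage.

*Case $K\le1-\rho a$.* Take $\tilde F=F\,(1-B(\rho\alpha)B_\rho)$, which lies in $\mathcal K_B$ by Lemma 6. Then

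$$E=\sqrt s\,K\,B(\rho\alpha)\frac{B_\rho}{1-az}.$$

Thus $|gE|\le\delta K/(1-\rho a)\le\delta$, and

$$\|E\|^2\le\frac{\delta^2sK^2}{1-\beta a^2}\le\delta^2sK\le\delta^2P.$$

*Case $K>1-\rho a$.* Now $1/(2T)<1-\alpha<2K$. Choose $\alpha'=1-2^{-j}$ with $2^{-j-1}<1-\alpha\le2^{-j}$. Then $0\le\alpha-\alpha'\le(1-\alpha')/2<2K$. Take

$$\tilde F=F\,(1-B(\rho\alpha)B_\rho)+(a-\alpha')B(\rho\alpha)\frac{B_\rho}{1-\alpha'z}\ \in\mathcal K.$$

The identity

$$\frac{a-\alpha}{1-\alpha z}-\frac{a-\alpha'}{1-\alpha'z}=\frac{(\alpha'-\alpha)(1-az)}{(1-\alpha z)(1-\alpha'z)}$$

shows that $E=\sqrt s\,(\alpha'-\alpha)B(\rho\alpha)B_\rho/(1-\alpha'z)$. Thus $|gE|\le\delta$, and

$$\|E\|^2\le\delta^2s\,\frac{(\alpha-\alpha')^2}{1-\alpha'}\le\delta^2sK\le\delta^2P.$$

Theorem 3 applies, with $10\delta^2=\varepsilon$.

*Proof of 2.* Let $n\ge\ln T$ be an integer, and set $h=(\ln T)/n\le1$. For $1\le j\le n$, define

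$$\omega_j=e^{-jh}\in[1/T,1),\qquad\mu_j=\frac{1-\omega_j}{1+\omega_j},\qquad\alpha_j=\frac{\mu_j}\rho\in(0,1),\qquad g_j^2=h\omega_j .$$

These parameters are realized by a storage with $a=1$. Indeed, take $s=g_j^{-2}$, $r=\alpha_js$ and $P=(1-\alpha_j)s/\beta$, and read $q>0$ from the Riccati equation. Put these $n$ storages at each node, and take $c_0=1/T$.

We have $\omega_j\le1-\mu_j\le2\omega_j$ and $1-\rho\le0.6\,\omega_j$. Therefore

$$K_j=1-\alpha_j\ge0.4\,\omega_j,\qquad1-\mu_j^2\le4\omega_j,\qquad1-\beta\alpha_j\le3\omega_j.\tag{12}$$

We work at one node. Let $|z|=\rho$ and $\chi=|1-z|\ge1/(2T)$. Since $|1-\alpha_jz|\ge\max(\omega_j,\chi/2)$, summing two geometric series gives

$$c_0+\sum_j|G_j(z)|^2\le2\chi+\sum_jh\min\Big(4\omega_j,\frac{\chi^2}{\omega_j}\Big)\le2\chi+\frac{5h\chi}{1-e^{-h}}\le12\chi .$$

Set $\Psi=\sqrt{12}\,(1-z)^{1/2}$. On $\mathfrak h$ we have $\|G_j^*f\|\le\|G_jf\|$, because $G_j^*f$ is a projection of $\overline{G_j}f$. Hence $\mathbf H\preceq\Psi^*\Psi$, and so $\mathbf H^{-1}\succeq\Psi^{-1}(\Psi^{-1})^*$.

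The series $1/(1-\alpha_jz)$ represents evaluation at $\beta\alpha_j$. It is therefore an eigenvector of $(\Psi^{-1})^*$, with eigenvalue $1/\Psi(\beta\alpha_j)$. It follows that

$$\|Ox\|\ge\Big\|\sum_jy_ju_{\mu_j}\Big\|,\qquad y_j=\frac{K_jx_j}{\sqrt{1-\mu_j^2}\ \Psi(\beta\alpha_j)}.$$

As $P_j=K_j/(\beta g_j^2)$, the bounds (12) give $y_j^2\ge hP_jx_j^2/720$.

The Gram matrix $\langle u_{\mu_j},u_{\mu_{j'}}\rangle=\mathrm{sech}((j-j')h/2)$ is a Toeplitz matrix. By Poisson summation, its symbol at $\vartheta\in[-\pi,\pi]$ is

$$\frac{2\pi}h\sum_{j\in\mathbb Z}\mathrm{sech}\frac{\pi(\vartheta+2\pi j)}h\ \ge\ \frac{2\pi}he^{-\pi^2/h}.$$

Thus $O^*O\succeq\frac1{115}e^{-\pi^2/h}P$ at each node, and hence for the whole fleet.

Give $W_t$ the covariance $(P+O^*O)^{-1}$. Then

$$\mathrm{val}=\frac{Tmn}2,\qquad\sigma_j^2\ge\frac1{116}\,e^{-\pi^2n/\ln T}\quad(j\le mn).\tag{13}$$

Take $n=k+1+\lceil\ln T\rceil\le k+3\ln T$ and apply (8). This proves 2.

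For a quadratic dispatch, the process of part 1 is affine by Lemma 2. Parts 1 and 2 therefore give matching estimates of $\dim^*(\varepsilon)$. ∎

**Corollary 8.** *For the class of all storages, and $\varepsilon$ below an absolute constant,*

$$c\,m\ln T\,\ln^2\frac1\varepsilon\ \le\ \mathrm{ent}^*(\varepsilon)\ \le\ C\,m\ln T\,\ln\frac1\varepsilon\,\ln\frac{mT}\varepsilon .$$

*Proof.* Use the space $\mathcal K$ above with $\delta^2=\varepsilon/15$. By (10), $\|F\|^2\le K\le\min(1,g^2P)$. Since $\tilde F=F-GE$, the bounds (5) and (11) allow $L_j=I$, $w_j=2$ and $\kappa=2T$ in Proposition 4. This gives the upper bound.

For the lower bound, apply (9), with $m(n-1)$ in place of $n$, to the problem in (13). For $n\ge2$, every $\varepsilon$-accurate process satisfies

$$232\,\varepsilon\ge\exp\Big(-\frac{\pi^2n}{\ln T}-\frac{2\,\mathrm{ent}(Y)}{m(n-1)}\Big).$$

Choose $n=\lceil\ln T\ln(1/\varepsilon)/(4\pi^2)\rceil$. ∎

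### 4.3 General linear units

Fix $\beta$ and $m$. Let $\mathcal U$ be a compact set of types with a common state dimension. Let $\Lambda$ be the set of all eigenvalues of the corresponding matrices $\rho M$, a compact subset of the open unit disc. Its hyperbolic capacity [17] is

$$\tau=\inf_B\ \max_\Lambda|B|^{1/\deg B}<1,$$

where the infimum is over Blaschke products.

We call $\mathcal U$ *nondegenerate* if $\tau>0$ and, for every type, $Q\succ0$ and $K$ annihilates no eigenvector of $M$. The condition $\tau>0$ holds as soon as $\Lambda$ contains an arc.

**Theorem 9.** *For a compact nondegenerate family, as $\varepsilon\to0$,*

$$\dim^*(\varepsilon)\sim\frac{m\ln(1/\varepsilon)}{2\ln(1/\tau)},\qquad\mathrm{ent}^*(\varepsilon)\sim\frac{m\ln^2(1/\varepsilon)}{8\ln(1/\tau)}.$$

*Proof.* Constants may now depend on $\mathcal U$, $\beta$, $m$ and the auxiliary choices $B$ and $\theta$. They do not depend on the fleet, the noise or the dispatch.

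*Upper bounds.* The set $\Lambda$ is symmetric under conjugation. Replacing $B(\zeta)$ by $B(\zeta)\overline{B(\bar\zeta)}$, we see that real products suffice in the definition of $\tau$. Choose a real $B$ of degree $l$ and a number $\theta<1$, with $\max_\Lambda|B|<\theta$ and $\theta^{1/l}$ as close to $\tau$ as we wish. By compactness, $\|B(\rho M)^j\|\le C\theta^j$ for all $j$ and all types.

Take $\mathcal K=\mathcal K_{B^n}$, and let $\tilde F_i$ be the projection of $F_i$. By Lemma 6,

$$E_i=B_\rho^n\,G_i^{-1}F_i\,B(\rho M_i)^n.$$

The filters $F_i$, $G_i/g_i$ and $g_i/G_i$ are uniformly bounded, and $g_i^2P_i\succeq cI$. So (5) holds with $\delta=C\theta^n$. For large $n$, Theorem 3 gives accuracy $C\theta^{2n}$ in dimension $mln$.

For the entropy, choose a basis adapted to $\mathcal K=\bigoplus_{j<n}B_\rho^j\mathcal K_B$. To the $l$ vectors of block $j$ attach the contraction $L=B(\rho D)^j$. Then $\|Lf\|$ is the norm of the projection of $f$ on $B_\rho^j\mathfrak h$. This projection commutes with the projection on $\mathcal K$, so

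$$\|L\tilde F_ix\|\le\|LF_ix\|=\|F_iB(\rho M_i)^jx\|\le C\theta^j|x|.$$

Proposition 4 applies with weights $C\theta^j$. It gives accuracy $C\theta^{2n}$, with entropy at most

$$\tfrac12\,mln^2\ln(1/\theta)+O(n\ln n).$$

In both cases take $n\sim\ln(1/\varepsilon)/(2\ln(1/\theta))$, and then let $\theta^{1/l}$ tend to $\tau$.

*Lower bounds.* For $j\ge1$, choose $\mu_1,\dots,\mu_j\in\Lambda$ maximizing the product of the pairwise distances $|\mu-\mu'|/|1-\bar\mu'\mu|$. These are Fekete points. Each of them maximizes on $\Lambda$ the modulus of the Blaschke product vanishing at the others, and that maximum is at least $\tau^{j-1}$. By Lemma 6,

$$\Big\|\sum_{i\le j}y_iu_{\mu_i}\Big\|\ge\tau^{j-1}\max_i|y_i|\ge\tau^{j-1}|y|/\sqrt j.\tag{14}$$

Fix $n\ge2$. At each node, for every $j\le n$ and every point $\mu$ of the $j$-th tuple, place one unit for which $\mu$ is an eigenvalue of $\rho M$. Take $r_i=1$, $c_0=1$ and standard Gaussian noise. There are $O(n^2)$ units, so $I\preceq\mathbf H\preceq Cn^2I$ and $\mathrm{val}\le Cn^2$.

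For a unit eigenvector $\xi$ we have $F\xi=K\xi/(1-\mu z/\rho)$, and $|K\xi|\ge c$ by compactness. Complexification does not change singular values. Applying (14) at each of the $m$ nodes, we obtain

$$\sigma_{mj}^2\ge c\,n^{-3}\tau^{2j},\qquad j\le n.$$

By (8), an affine process of dimension less than $m(n-1)$ has relative error at least $cn^{-5}\tau^{2n}$. This gives the lower bound on $\dim^*$.

By (9), with $m(n-1)$ in place of $n$, an $\varepsilon$-accurate process satisfies

$$\varepsilon\ge c\,n^{-5}\tau^n\exp\Big(-\frac{2\,\mathrm{ent}(Y)}{m(n-1)}\Big).$$

Choosing $n\sim\ln(1/\varepsilon)/(2\ln(1/\tau))$ gives the lower bound on $\mathrm{ent}^*$. ∎

## 5 Dual Approximate Dynamic Programming

Theorem 3 already provides an admissible control. DADP builds a different one, which we now analyse for storages.

### 5.1 Presentation of the policy

Let $Y$ and $\lambda$ be as in Theorem 3. A unit $i\in I_\nu$ minimizes $J_i(U^i)+\langle\lambda^\nu,U^i\rangle$. This is a Dynamic Programming problem with state $(X^i_t,Y_t)$. Let $V^i_{t+1}(x,y)$ be its optimal expected cost from time $t+1$ on, given $A_iX^i_t+b_iU^i_t=x$ and $Y_{t+1}=y$.

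The policy of [5] uses the sum of these functions as a global Bellman function. At time $t$ it chooses the $u\in\mathbb R^N$ that minimizes

$$\ell_t(\Theta(u),W_t)+\sum_i\Big[\frac{r_i}2(u^i)^2+\beta V^i_{t+1}\big(A_iX^i_t+b_iu^i,Y_{t+1}\big)\Big].\tag{15}$$

Denote the resulting control by $U^\sharp$.

### 5.2 Error bound

**Theorem 10.** *In Theorem 3, assume that all units are storages. Then $U^\sharp\in\mathcal H$ and*

$$J(U^\sharp)-d(\lambda)\le(1+16T^2)\,\big(J(U)-d(\lambda)\big).$$

*In particular, for $\varepsilon\in(0,1)$, the construction of Theorem 7 with dimension $O(m\ln T\ln(T/\varepsilon))$ gives $J(U^\sharp)-\mathrm{val}(Y)\le\varepsilon\,\mathrm{val}$, for every fleet of storages, noise and dispatch.*

*Proof.* Keep the notation $v$, $S$ and $p=-\mathbf G^*\lambda$ of Theorem 3. For a control $\bar U^i+G_i\xi^i$, the criterion of subproblem $i$ is a constant plus $\frac12\|\xi^i-p^i\|^2$. This change of variable is causal in both directions. Hence the $i$-th bracket in (15) equals $\frac12(\xi^i_t-p^i_t)^2-\lambda^\nu_tu^i$, up to terms independent of $u^i$.

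The minimizer of (15) is unique, and $\partial u^i/\partial\xi^i_t=g_i$. So $U^\sharp$ is the control with coordinates $v^\sharp$ as soon as, for some $\eta\in\mathcal H$,

$$(v^\sharp)^i=p^i-g_i\eta^\nu\ \ (i\in I_\nu),\qquad S^\sharp=\bar S+\mathbf Gv^\sharp,\qquad\lambda+\eta\in\partial\Phi(S^\sharp).\tag{16}$$

Let $\Gamma$ be the diagonal filter with entries $\sum_{i\in I_\nu}g_iG_i$. Writing $g_i\eta^\nu=(g_i/G_i)^*G_i^*\eta^\nu$ and using (11), we get, for all $\eta\in\mathcal H$,

$$\langle\eta,\Gamma\eta\rangle\ge\tfrac12\|\mathbf G^*\eta\|^2,\qquad\sum_\nu\sum_{i\in I_\nu}g_i^2\|\eta^\nu\|^2\le4T^2\|\mathbf G^*\eta\|^2.\tag{17}$$

Thus $\Gamma$ is bounded and coercive, and so is $\Gamma^{-1}$. System (16) is equivalent to

$$\lambda+\Gamma^{-1}(\bar S+\mathbf Gp-S^\sharp)\in\partial\Phi(S^\sharp).$$

This is a variational inequality with a bounded coercive linear operator and a proper lower semicontinuous convex function. It therefore has a solution in $\mathcal H$ [8, Ch. II].

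We have $S^\sharp-S=-\Gamma\eta-\mathbf G(v-p)$. Monotonicity of $\partial\Phi$ and (17) give

$$0\le\langle\eta,S^\sharp-S\rangle\le-\tfrac12\|\mathbf G^*\eta\|^2+\|\mathbf G^*\eta\|\,\|v-p\|.$$

Hence $\|\mathbf G^*\eta\|\le2\|v-p\|$ and $\langle\eta,S^\sharp-S\rangle\le\frac12\|v-p\|^2$. Computing as in Lemma 1, then using (16) and (17), we find

$$\begin{aligned}J(U^\sharp)-d(\lambda)&=\tfrac12\|v^\sharp-p\|^2+\Phi(S^\sharp)-\Phi(S)-\langle\lambda,S^\sharp-S\rangle\\&\le2T^2\|\mathbf G^*\eta\|^2+\langle\eta,S^\sharp-S\rangle\\&\le\tfrac12(1+16T^2)\|v-p\|^2.\end{aligned}$$

By (4), this is the first claim. For the second, apply Theorem 7 with $\varepsilon/(1+16T^2)$ in place of $\varepsilon$. ∎
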